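# CASE-ONLY ESTIMATION OF A RANDOMIZED TREATMENT EFFECT IN THE PARTLY LINEAR ADDITIVE COX MODEL

Claude

*Autonomous unpublished manuscript*

**Abstract.** The information bound of the partly linear additive Cox model is an integral over the uncensored observations. We ask whether the censored observations are needed at all. Suppose that the linear covariate $X$ is randomized with a known law and that only failures are recorded. Censoring and under-reporting may depend in an unknown way on time and on the other covariates, but not on $X$. We assume boundedness conditions and Hölder smoothness above $1/2$, and make no rare-disease approximation. A nonzero regression parameter $\beta$ is then identified and has nonsingular information, with one exception: $X'\beta$ takes two values and the additive part is constant. Outside this case, a one-step spline estimator is root-$n$ consistent, asymptotically normal and efficient for these data. For two arms observed from randomization, we find the minimax rate as a function of the effect size, the incidence and the variability of the additive part.

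*AMS subject classifications.* Primary 62N02, 62G20; secondary 62G05, 62C20.

*Key words and phrases.* Additive regression, case-only design, information bound, minimax rate, projection, under-reporting.

## 1. Introduction

In the partly linear additive Cox model, a subject with covariates $(x,w)\in R^d\times R^J$ fails at the rate

$$\lambda(t|x,w)=\lambda(t)\exp\{x'\beta+\phi(w)\},\qquad \phi(w)=\phi_1(w_1)+\cdots+\phi_J(w_J).\tag{1.1}$$

Huang (1999), extending a calculation of Sasieni (1992), reduced the information bound for $\beta$ to a least squares problem: among the subjects seen to fail, regress $X$ additively on the failure time $T$ and the coordinates of $W$. He also proved that a spline partial likelihood estimator attains the bound. The censored subjects play no part in this regression, but the estimator needs them to form the risk sets. Can $\beta$ be estimated at the root-$n$ rate without them?

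We study this question when $X$ is a randomized treatment. We do not know the size of the cohort, the distribution of $W$, the censoring distribution or the probability that a failure is reported. The last two may depend on $(t,w)$ but not on treatment. An example is a blinded prevention trial whose cases are collected by passive surveillance.

Consider two arms with allocation probability $\pi$. Let $\mu(t,w)$ be the proportion treated among the reported failures at $(t,w)$, and let $\Lambda$ be the cumulative baseline hazard. Then

$$\eta(t,w)\equiv\operatorname{logit}\mu(t,w)-\operatorname{logit}\pi=\beta-(e^\beta-1)\Lambda(t)e^{\phi(w)}.\tag{1.2}$$

The last term reflects the faster depletion of the arm with the higher hazard. Since $\Lambda$ is unknown, it may seem that $\beta$ can be read only at the time of randomization, and hence only at a nonparametric rate. However, $\eta-\beta$ has rank one. Its values at two times and two covariate values therefore give

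$$\beta=\frac{\eta_{11}\eta_{22}-\eta_{12}\eta_{21}}{\eta_{11}+\eta_{22}-\eta_{12}-\eta_{21}}.\tag{1.3}$$

The denominator is nonzero if $\beta\ne0$ and the two covariate values carry different risks. Thus a prognostic covariate, recorded on the cases only, can take the place of the risk sets.

Inference from cases alone has a long history. Prentice, Vollmer and Kalbfleisch (1984) discussed what a case series can identify, and Piegorsch, Weinberg and Taylor (1994) estimated interactions from cases. The screening method [Farrington (1993)] compares the proportion vaccinated among cases with the known coverage. For randomized trials with failure time outcomes, the closest work is that of Vittinghoff and Bauer (2006) and Dai, Li and Gilbert (2014). They fit a logistic regression for treatment among the cases and assume a rare event, which amounts to dropping the last term of (1.2). Finkelstein, Moore and Schoenfeld (1993) fitted a Cox model to right-truncated failure times. Their likelihood uses a known selection rule, which we do not have. A constant plus a term of rank one is the nonadditivity model of Tukey (1949) and the concurrent model of Mandel (1961), so the algebra behind (1.3) is classical. We know of no earlier information bound, efficient estimator or minimax rate for the present problem.

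Under the boundedness and smoothness conditions of Section 3, we show that root-$n$ estimation of a nonzero $\beta$ is possible unless $X'\beta$ takes two values and $\phi$ is constant. This holds even if reporting starts at an unknown time after randomization. Our estimator attains the information bound for the case-only data. It needs no smoothness of the baseline hazard, the censoring distribution or the reporting probability. For two arms observed from randomization, we also determine how the minimax rate moves between $n^{-1/2}$ and $n^{-1/3}$ near the exceptional case.

Section 2 defines the estimator and Section 3 states the results. Section 4 calculates the information and compares it with Huang's bound. Section 5 proves the limit theorems, and Section 6 discusses the assumptions. Two technical lemmas are in the Appendix.

## 2. Definition of the estimator

Let the failure time $T^u$ follow (1.1) and be conditionally independent of the censoring time $T^c$ given $(X,W)$. Let $X$ have a known law $\Pi$ and be independent of $(W,T^c)$, with $W\in[0,1]^J$. An uncensored failure in a fixed time window is reported with an unknown probability $\rho(T,W)$. We rescale the window to $[0,1]$ and let $\Lambda$ be the baseline hazard accumulated since randomization. Thus $\Lambda(0)\ge0$, with equality if the window opens at randomization.

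Write $U=(T,W)$, with coordinates numbered $0,\dots,J$, and put $A(u)=\Lambda(t)e^{\phi(w)}$. The data are $n$ independent copies $(X_i,U_i)$ of a reported failure. From now on $P$ and $E$ refer to this law. Its density with respect to $\Pi(dx)\,du$ is proportional to

$$f_W(w)G(t|w)\rho(t,w)\lambda(t)e^{\phi(w)}\exp\{x'\beta-A(u)e^{x'\beta}\},\tag{2.1}$$

where $f_W$ is the density of $W$ in the cohort and $G$ is the conditional survival function of $T^c$. When $\lambda$ and $\phi$ are bounded as below, any bounded density $f$ of $U$ arises from suitable $f_W$, $G$ and $\rho$. We therefore treat $f$ as a free parameter.

Fix $M\ge4$, $p\in(1/2,1]$ and two scales $\alpha,b\in(0,1]$, which measure the incidence and the effect size. For a fixed parameter one takes $\alpha=b=1$. Put

$$s=\alpha b,\qquad N=ns^2,\qquad \Gamma=\{\gamma\in R^d: b/M\le\|\gamma\|\le Mb\}.$$

Let $\mathscr B$ be the set of products $B(u)=\prod_{j=0}^JB_j(u_j)$ in which $B_0=L$ is absolutely continuous, $B_j=e^{\phi_j}$ for $j\ge1$, and

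$$0\le L(0)\le M,\qquad M^{-1}\le\dot L\le M,\qquad \int_0^1e^{\phi_j}=1,\qquad |\phi_j(y)-\phi_j(z)|\le M|y-z|^p .$$

We write $A=\alpha B$, so that $\Lambda=\alpha L$. Define

$$g_\gamma(x)=\frac{e^{x'\gamma}-1}{b},\qquad q(x;\gamma,z)=\frac{\exp\{x'\gamma-zg_\gamma(x)\}}{\int\exp\{y'\gamma-zg_\gamma(y)\}\,\Pi(dy)}.$$

By (2.1), the conditional $\Pi$-density of $X$ given $U=u$ is $q(x;\beta,sB(u))$. Let $S_1(x,u)$ and $S_2(x,u)$ be its scores for $\gamma$ and $z$. They are obtained by subtracting the conditional means given $U=u$ from

$$D_1=x\{1-A(u)e^{x'\beta}\},\qquad D_2=-g_\beta(x).$$

Following Bickel (1982), we reserve a small part of the sample for preliminary estimation. Set

$$m=\Big\lceil\frac n{\log(9+N)}\Big\rceil,\qquad n_1=n-m,\qquad \varepsilon=\Big\{\frac{\log(2+ms^2)}{2+ms^2}\Big\}^{p/(2p+1)}.$$

Let $P_m$ be the empirical measure of the first $m$ observations and $P_n$ that of the other $n_1$.

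*Step 1.* We use one of two preliminary estimators $\tilde\beta$.

(a) The first is the $\gamma$-component of a maximizer of $P_m\log q(X;\gamma,sB^\circ(U))$ over $(\gamma,B^\circ)\in\Gamma\times\mathscr B$.

(b) The second, denoted by $\bar\beta_m$, is for the case $\Lambda(0)=0$. Average the $X_i$ with $i\le m$ and $T_i\le t_m\equiv(1+ms^2)^{-1/3}$. Then choose $\gamma\in\Gamma$ for which $\int xq(x;\gamma,0)\,d\Pi$ is closest to this average.

*Step 2.* We estimate $B$ by a version of the minimum distance method of Yatracos (1985). The Hölder entropy bound [van der Vaart and Wellner (1996), Theorem 2.7.1] gives an $\varepsilon$-net $\mathscr B_n\subset\mathscr B$ in the supremum norm with log-cardinality $O(\varepsilon^{-1/p})$. Divide $[0,1]$ into $K_0=\lceil\varepsilon^{-1/p}\rceil$ equal cells. We use two kinds of sets $\mathcal E$:

- the slabs on which one coordinate of $u$ lies in a given cell, with weight $w_{\mathcal E}=K_0$;
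- the sets $\{B^{(1)}>B^{(2)}\}$ with $B^{(1)},B^{(2)}\in\mathscr B_n$, with weight $w_{\mathcal E}=1$.

Put

$$F_{\gamma,B^\circ}(x,u)=g_\gamma(x)-\int g_\gamma\,q(\cdot\,;\gamma,sB^\circ(u))\,d\Pi .$$

Let $\tilde B=\tilde Le^{\tilde\phi}$ minimize $\max_{\mathcal E}w_{\mathcal E}|P_m1_{\mathcal E}F_{\tilde\beta,B^\circ}|$ over $B^\circ\in\mathscr B_n$.

*Step 3.* We take one scoring step in a large space of splines of order one. Let $K=\lceil n^v\rceil$ with $1/(2p)<v<1$. Let $H_n$ consist of the functions

$$e^{\tilde\phi(w)}\Big\{a(t)+\tilde L(t)\sum_{j=1}^Jh_j(w_j)\Big\},$$

where $a,h_1,\dots,h_J$ are constant on each of $K$ equal cells and $\int h_j=0$. A tilde denotes evaluation at $(\tilde\beta,\tilde B)$, and $\tilde E_i$ denotes integration over $x$ under $q(x;\tilde\beta,s\tilde B(U_i))$. Choose $\hat k\in H_n^d$ to minimize $\sum_{i>m}\tilde E_i\|\tilde S_1-k(U_i)\tilde S_2\|^2$, and put $R_i(x)=\tilde S_1(x,U_i)-\hat k(U_i)\tilde S_2(x,U_i)$. Define

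$$\hat I=\frac1{n_1}\sum_{i>m}\tilde E_iR_iR_i',\qquad \hat\beta=\tilde\beta+(n_1\hat I)^{-1}\sum_{i>m}R_i(X_i),\tag{2.2}$$

with $\hat\beta=\tilde\beta$ if $\hat I$ is singular.

Step 3 is a weighted least squares computation. The use of very many basis functions to remove bias comes from the partly linear regression model; see Donald and Newey (1994) and Cattaneo, Jansson and Newey (2018). Steps 1(a) and 2 were chosen for ease of proof. They may be replaced by any estimators in $\Gamma\times\mathscr B$ that are computed from the first $m$ observations and satisfy Lemmas 5.1 and 5.2.

## 3. Main results

In addition to the sampling scheme of Section 2, we assume the following.

(C1) $\Pi$ has bounded support and a nonsingular covariance matrix.

(C2) $M^{-1}\le f\le M$ on $[0,1]^{J+1}$.

(C3) $\beta\in\Gamma$ and $B\in\mathscr B$.

Condition (C2) corresponds to (B5) of Huang (1999), and $p>1/2$ is his smoothness requirement. We need no counterpart of his condition (B6) on derivatives of the joint density. Condition (C3) holds with $\alpha=b=1$ and some $M$ whenever $\beta\neq0$, $\lambda$ is bounded away from zero and infinity, and the $\phi_j$ are Hölder of order $p$. The estimators use the constants $M,p,\alpha$ and $b$.

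Let $H$ be the space of functions

$$e^{\phi(w)}\Big\{a(t)+L(t)\sum_{j=1}^Jh_j(w_j)\Big\},\qquad a,h_j\in L_2[0,1],\quad \int h_j=0.$$

Call the parameter *exceptional* if $X'\beta$ takes exactly two values under $\Pi$ and $\phi$ is constant.

**THEOREM 3.1.** *Assume (C1)–(C3).*

*(i) The efficient score for $\beta$ from one reported failure is $l^*=S_1-k^*(U)S_2$, where $k^*$ is the unique minimizer of $E\|S_1-k(U)S_2\|^2$ over $H^d$. The information is $I=E\,l^*l^{*\prime}$. If $X\in\{0,1\}$, then*

$$I=\min_{k\in H}E\big[\mu(U)\{1-\mu(U)\}\{1-k(U)\}^2\big].\tag{3.1}$$

*(ii) $I$ is singular if and only if the parameter is exceptional.*

*(iii) If the parameter is not exceptional, no other element of $\Gamma\times\mathscr B$ gives the same conditional law of $X$ given $U$. If it is exceptional and $\Lambda(0)$ is unknown, then $\beta$ is not identified once $M$ is large enough.*

**THEOREM 3.2.** *Fix a law that satisfies (C1)–(C3) with $\alpha=b=1$ and whose parameter is not exceptional. Use Step 1(a). Then $\hat I\to_pI$ and*

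$$\sqrt n(\hat\beta-\beta)=n^{-1/2}I^{-1}\sum_{i=1}^nl^*(X_i,U_i)+o_p(1)\to_dN(0,I^{-1}).$$

The next theorem covers weak prognostic covariates, rare events and small effects together. Let $\operatorname{sd}(\phi)$ be the standard deviation of $\phi$ under the uniform law on $[0,1]^J$. Compute $\hat\beta$ with Step 1(b), and let $\bar\beta_n$ be the estimator of Step 1(b) applied to the whole sample. Define

$$\check\beta=\hat\beta\quad\text{if } n_1\hat I\ge n(1+N)^{-1/3},\qquad \check\beta=\bar\beta_n\quad\text{otherwise.}$$

**THEOREM 3.3.** *Let $X\in\{0,1\}$ with fixed $\pi\in(0,1)$. Let $\alpha\in(0,1]$, $b\in[n^{-1/2},1]$ and $\delta\in[0,1/6]$ depend on $n$ in any way. Let $\mathscr P_n$ be the set of laws satisfying (C2), (C3), $\Lambda(0)=0$ and $\operatorname{sd}(\phi)\ge\delta$. The minimax rate for $\beta$ over $\mathscr P_n$ is*

$$r_n=n^{-1/2}\min\big\{(1+n\alpha^2b^2)^{1/6},\ \delta^{-1}\big\},$$

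*in the sense of (i) and (ii) below.*

*(i) For some $c>0$, every estimator $\beta_n$ satisfies $\sup_{\mathscr P_n}P(|\beta_n-\beta|\ge cr_n)\ge1/4$.*

*(ii) The estimator $\check\beta$, which does not use $\delta$, satisfies $\check\beta-\beta=O_p(r_n)$ uniformly over $\mathscr P_n$.*

*(iii) If $N\to\infty$ and $\delta\ge(1+N)^{-1/6}$, then $(n\hat I)^{1/2}(\hat\beta-\beta)\to_dN(0,1)$ uniformly over $\mathscr P_n$.*

**REMARK 3.1.** Take $\alpha=b=1$. With two arms and no prognostic covariate the best rate is $n^{-1/3}$. A covariate begins to improve the rate when $\operatorname{sd}(\phi)$ exceeds the order $n^{-1/6}$. With three arms that have distinct hazards, Theorem 3.2 gives the root-$n$ rate even if $\phi=0$.

**REMARK 3.2.** By (1.2), the usual case-only estimator $\operatorname{logit}\bar X-\operatorname{logit}\pi$ has asymptotic bias of exact order $s$. So $N$ is, in order of magnitude, the squared ratio of its bias to its standard error. The rare-disease approximation is negligible only if $N\to0$. For fixed $\delta>0$, Theorem 3.3 gives the root-$n$ rate whatever the size of $N$.

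## 4. Information bound calculation

Below, $c$ and $C$ are positive constants that depend only on $M,p,J$ and $\Pi$. In arguments about a fixed law they may also depend on that law. The norms $\|\cdot\|_1$ and $\|\cdot\|_2$ refer to Lebesgue measure. By (C2) they are equivalent to the corresponding norms under $P$.

For $\gamma\in\Gamma$ and $0\le z\le Cs$, we have

$$|g_\gamma|\le C,\qquad c\le q(\cdot\,;\gamma,z)\le C,\qquad \operatorname{Var}_{q(\cdot;\gamma,z)}g_\gamma\ge c.\tag{4.1}$$

The last bound holds because $\operatorname{Var}_\Pi e^{X'\gamma}\ge c\operatorname{Var}_\Pi X'\gamma\ge cb^2$. Moreover, $g_\gamma$ is Lipschitz in $\gamma$ with constant $C/b$. Since $s\le b$, it follows that $q$ is Lipschitz in $(\gamma,z)$ with constant $C$.

We use two facts about Lebesgue measure. First, if $\int h_j=0$, then $a,Lh_1,\dots,Lh_J$ are orthogonal, so

$$\Big\|a+L\sum_jh_j\Big\|_2^2=\|a\|_2^2+\|L\|_2^2\sum_j\|h_j\|_2^2 .\tag{4.2}$$

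Second, the functions $a(t)+L(t)h(w)$ with unrestricted $h$ have orthogonal complement $L^\perp\otimes1^\perp$. Hence, for any square integrable $\psi(w)$,

$$\inf_{a,h}\|\psi-a-Lh\|_2^2=\Big\{1-\frac{(\int L)^2}{\int L^2}\Big\}\operatorname{sd}(\psi)^2\ge c\operatorname{sd}(\psi)^2 .\tag{4.3}$$

**PROOF OF THEOREM 3.1.** (i) Perturb $L$ in a Lipschitz direction $a$ with $a(0)=0$, each $\phi_j$ in a Lipschitz direction $h_j$, and $\log f$ in a bounded direction. Small perturbations satisfy our conditions with a larger $M$, after the normalizing constants of the $\phi_j$ are absorbed into $L$. The nuisance scores are $se^\phi(a+L\sum h_j)S_2$ and the bounded centered functions of $U$.

These directions are dense in $L_2$. By (4.1), (4.2) and (C2), the scores of the first kind have closure $\{kS_2:k\in H\}$. The scores of the second kind are orthogonal to this space and to $S_1$. Projection of $S_1$ now gives $l^*$.

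For binary $X$,

$$S_1=(X-\mu)(1-e^\beta A),\qquad S_2=-(X-\mu)(e^\beta-1)/b.$$

Since $A\in H$, (3.1) follows.

(ii) Put $Y=e^{X'\beta}$, which is not constant. Suppose that $\xi'I\xi=0$ with $\xi\ne0$, and put $Z=X'\xi$ and $k=\xi'k^*/b\in H$. For almost every $u$,

$$Z-A(u)ZY+k(u)Y\quad\text{is $\Pi$-a.s. constant.}\tag{4.4}$$

Apply (4.4) at two points with different values of $A$. It follows that both $Z$ and $ZY$ lie in the span of $1$ and $Y$. As $Z$ is not constant, $Y$ satisfies a nontrivial quadratic equation. So $Y$ takes exactly two values, and $Z$ is a nonconstant function of $Y$.

Subtracting (4.4) at the two values of $Y$, and using $A\in H$, we find that $1\in H$. By (4.3) with $\psi=e^{-\phi}$, the function $\phi$ is constant.

Conversely, let the parameter be exceptional and take $\xi=\beta$. Then (4.4) is a single linear equation for $k(u)$. Its solution is a bounded function of $t$ and so belongs to $H$. Hence $\beta'I\beta=0$.

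(iii) Suppose that $(\gamma,B^\circ)$ gives the same conditional law, and put $Y^\circ=e^{X'\gamma}$ and $A^\circ=\alpha B^\circ$. By continuity, for every $u$,

$$\log(Y^\circ/Y)-A^\circ(u)Y^\circ+A(u)Y\quad\text{is $\Pi$-a.s. constant.}$$

Subtracting this at $t=0$ and $t=1$ gives $Y^\circ=c_0+c_1Y$ with $c_1>0$. Substitution then shows that $c_1A^\circ-A$ equals a constant $c_2$, and that

$$\log(c_1+c_0/Y)=c_2Y+c_3\quad\text{a.s.}\tag{4.5}$$

If $c_0=0$, then $X'(\gamma-\beta)$ is constant. Hence $\gamma=\beta$, $c_1=1$, $c_2=0$ and $B^\circ=B$. The normalization $\int B_j=1$ for $j\ge1$ then determines the factors of $B$.

If $c_0\ne0$, the left side of (4.5) has derivative $-c_0/\{y(c_0+c_1y)\}$ at $Y=y$. On the interval where $y>0$ and $c_0+c_1y>0$, this derivative is strictly monotone and has one sign. Hence $Y$ takes only two values and $c_2\ne0$. Differencing $c_1A^\circ-A=c_2$ in $t$ shows that $e^{\phi^\circ}$ is proportional to $e^\phi$. A multiple of $e^\phi$ therefore equals $c_2\neq0$, and the parameter is exceptional.

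Finally, consider an exceptional parameter, with values $y_0<y_1$ of $Y$. For small $\kappa>0$, take $\gamma=(1+\kappa)\beta$ and

$$\Lambda^\circ=\frac{(y_1-y_0)\Lambda+\kappa\log(y_1/y_0)}{y_1^{1+\kappa}-y_0^{1+\kappa}} .$$

This leaves the conditional odds of the two levels unchanged, and the law of $X$ within each level is determined by $\Pi$. □

For two arms, (3.1) and (4.3) show that $I$ is of exact order $\operatorname{sd}(\phi)^2$. When all failures are reported, we can compare it with Huang's bound per failure,

$$I_H=\min_{a,h_j}E\Big\{X-a(T)-\sum_jh_j(W_j)\Big\}^2 .$$

**PROPOSITION 4.1.** *Let $X\in\{0,1\}$, $J=1$ and $\rho=1$. Fix $\beta\ne0$ and $B\in\mathscr B$ with $L(0)=0$. Fix $f_W$ and $G(t|w)=G(t)$, both bounded away from zero and infinity on $[0,1]$. As $\alpha\to0$,*

$$\frac I{I_H}\to\frac{\operatorname{Var}_0L(T)}{E_0L(T)^2}\cdot\frac{\operatorname{Var}_0e^{\phi(W)}}{E_0e^{2\phi(W)}},$$

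*where the subscript $0$ refers to the density proportional to $\dot L(t)G(t)e^{\phi(w)}f_W(w)$.*

**PROOF.** By (2.1), the law of a failure converges to a law under which $X$, $T$ and $W$ are independent, and the density ratio tends to one uniformly. The space $H$ does not depend on $\alpha$, so both minima converge to their values under the limit law. The limit of $I_H$ is the limiting variance of $X$. By (3.1), the limit of $I$ is that variance times the squared distance from $1$ to $H$. Under the product law, $H^\perp=L^\perp\otimes(e^\phi)^\perp$, which gives the formula. □

If censoring occurs only at the end of the window, then $L(T)$ is uniform in the limit and the first factor is $1/4$.

## 5. Rates of convergence and asymptotic normality

We first bound the errors of the preliminary estimators. We then expand $\hat\beta$ conditionally on the $U_i$. This expansion needs no lower bound on the information, so it serves for both Theorem 3.2 and Theorem 3.3. Except where the law is fixed, stochastic orders hold along any sequence of laws satisfying (C1)–(C3).

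### 5.1. Preliminary estimators

**LEMMA 5.1.** *(i) If $\Lambda(0)=0$, then $\|\bar\beta_m-\beta\|=O_p\{m^{-1/2}(1+ms^2)^{1/6}\}$. The same holds with $n$ in place of $m$.*

*(ii) In the setting of Theorem 3.2, Step 1(a) gives $\|\tilde\beta-\beta\|=O_p(m^{-p/(2p+1)})$.*

*In both cases $\|\tilde\beta-\beta\|=O_p(s\varepsilon)$ if $N\to\infty$.*

**PROOF.** (i) For $t\le t_m$ we have $sB(u)\le Cst_m$. With probability tending to one, at least $cmt_m$ observations enter the average. The average therefore differs from $\int xq(x;\beta,0)\,d\Pi$ by $O_p\{st_m+(mt_m)^{-1/2}\}$, which is of the stated order. The map $\gamma\mapsto\int xq(x;\gamma,0)\,d\Pi$ is the gradient of a function that is strongly convex on $\|\gamma\|\le M$. The claim follows.

(ii) Let $(\tilde\beta,B^\circ)$ be the maximizer. It is a maximum likelihood estimator in the family of joint densities $f(u)q(x;\gamma,B^\circ(u))$, with $f$ fixed at its true value. This family has Hellinger bracketing entropy $O(y^{-1/p})$ at radius $y$. For such a family, with $p>1/2$, the Hellinger error is $O_p(m^{-p/(2p+1)})$ [van der Vaart and Wellner (1996), Theorems 3.4.1 and 3.4.4]. The set $\Gamma\times\mathscr B$ is compact under uniform convergence of the factors. Thus Theorem 3.1(iii) gives $\tilde\beta\to_p\beta$ and $\max_j\|B_j^\circ-B_j\|_\infty\to_p0$.

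Put $\xi=\tilde\beta-\beta$, $\chi=\|\xi\|+\sum_j\|B^\circ_j-B_j\|_2$ and

$$k=\sum_{j=0}^J(B_j^\circ-B_j)\prod_{l\ne j}B_l\in H.$$

The integral of $k$ over $w$ is $L^\circ-L$. Its integral over all coordinates except $w_j$ is $B_j\int(L^\circ-L)+(B_j^\circ-B_j)\int L$. Hence $\chi\le C(\|\xi\|+\|k\|_2)$. Since $I$ is nonsingular,

$$E(\xi'S_1+kS_2)^2=\xi'I\xi+E\{(k+\xi'k^*)^2S_2^2\}\ge c\chi^2 .$$

The log-likelihood ratio, centered given $U$, equals $\xi'S_1+kS_2$ plus a remainder bounded by $C(\|\xi\|+\sum_j|B_j^\circ-B_j|)^2$. By uniform consistency, this remainder has $L_2$ norm $o_p(\chi)$. The log-likelihood ratio is bounded, so its $L_2$ norm is at most a constant times the Hellinger distance. Hence $\chi=O_p(m^{-p/(2p+1)})$.

The last assertion follows from the definition of $\varepsilon$ and from $p/(2p+1)\le1/3$. □

**LEMMA 5.2.** *If $N\to\infty$ and $\|\tilde\beta-\beta\|=O_p(s\varepsilon)$, then $\max_{0\le j\le J}\|\tilde B_j-B_j\|_\infty=O_p(\varepsilon)$.*

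**PROOF.** The functions $F_{\gamma,B^\circ}$ are bounded and are Lipschitz in $(\gamma/b,B^\circ)$, so Lemma A.1 applies to them. Use it with $y=C\log(2+ms^2)$ for the slabs and $y=CK_0$ for the other sets. Since $K_0\log(2+ms^2)/m\le Cs^2\varepsilon^2$, a union bound gives

$$\max_{\mathcal E}w_{\mathcal E}\sup_{\gamma,B^\circ}|(P_m-P)1_{\mathcal E}F_{\gamma,B^\circ}|=O_p(s\varepsilon).\tag{5.1}$$

The derivative of $\int g_\gamma q(\cdot\,;\gamma,z)\,d\Pi$ in $z$ is minus the variance in (4.1). Therefore

$$E(F_{\gamma,B^\circ}\mid U=u)=s\,\omega(u)\{B^\circ(u)-B(u)\}+O(\|\gamma-\beta\|),\tag{5.2}$$

where $\omega$ depends on $(\gamma,B^\circ)$ and $c\le\omega\le C$.

Let $B^\dagger\in\mathscr B_n$ be within $\varepsilon$ of $B$. By (5.1) and (5.2), the criterion of Step 2 is $O_p(s\varepsilon)$ at $B^\dagger$, and hence also at $\tilde B$. Applying (5.1) and (5.2) again,

$$\max_{\mathcal E}w_{\mathcal E}\Big|\int_{\mathcal E}f\omega\,(\tilde B-B)\Big|=O_p(\varepsilon).\tag{5.3}$$

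The sets $\{\tilde B>B^\dagger\}$ and $\{B^\dagger>\tilde B\}$ give $\|\tilde B-B\|_1=O_p(\varepsilon)$. Integrate out all coordinates but one, using $\int B_j=\int\tilde B_j=1$ for $j\ge1$ and $\int L\ge c$. This gives $\|\tilde B_j-B_j\|_1=O_p(\varepsilon)$ for every $j$.

Now let $\mathcal E$ be a slab in coordinate $j$, and write

$$\tilde B-B=(\tilde B_j-B_j)\prod_{l\ne j}B_l+\tilde B_j\Big(\prod_{l\ne j}\tilde B_l-\prod_{l\ne j}B_l\Big).$$

The second term contributes at most $C\sum_{l\ne j}\|\tilde B_l-B_l\|_1=O_p(\varepsilon)$ to (5.3). In the first term, $\tilde B_j-B_j$ varies by at most $CK_0^{-p}\le C\varepsilon$ over the cell, and $K_0\int_{\mathcal E}f\omega\prod_{l\ne j}B_l\ge c$. So (5.3) bounds $|\tilde B_j-B_j|$ by $O_p(\varepsilon)$ on all cells simultaneously. □

### 5.2. Asymptotic normality and efficiency

Let $\mathscr G$ be the $\sigma$-field generated by the first $m$ observations and all the $U_i$. The functions $R_i$ and the matrix $\hat I$ are $\mathscr G$-measurable. Put $\zeta_i=R_i(X_i)-E\{R_i(X_i)\mid\mathscr G\}$.

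**LEMMA 5.3.** *Under the assumptions of Lemma 5.2, on the event that $\hat I$ is nonsingular,*

$$(n_1\hat I)^{1/2}(\hat\beta-\beta)=(n_1\hat I)^{-1/2}\sum_{i>m}\zeta_i+o_p(1)=O_p(1).\tag{5.4}$$

*The bound $O_p(1)$ also holds if $N$ is bounded and $\|\tilde\beta-\beta\|=O_p(n^{-1/2})$.*

**PROOF.** The exponent in the numerator of the true conditional density, minus that of the fitted one, is

$$(\beta-\tilde\beta)'\tilde D_1+s(B-\tilde B)\tilde D_2+O\{\|\beta-\tilde\beta\|^2+\alpha\|\beta-\tilde\beta\|\,|B-\tilde B|\}.$$

Uniformly in $(x,u)$, this is $O_p(s\varepsilon)$ and its remainder is $O_p(s\varepsilon^2)$. By Lemma 5.2,

$$B-\tilde B=e^{\tilde\phi}\{L-\tilde L+\tilde L(\phi-\tilde\phi)\}+O_p(\varepsilon^2).$$

Move the means of the $\phi_j-\tilde\phi_j$ into the function of $t$. Then replace that function and the centered $\phi_j-\tilde\phi_j$ by their averages over the $K$ cells. This produces an element of $H_n$ at a uniform cost of $O(K^{-p})$. Exponentiating and normalizing, we obtain, for some $k_0\in H_n$,

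$$\frac{q(x;\beta,sB(u))}{q(x;\tilde\beta,s\tilde B(u))}=1+(\beta-\tilde\beta)'\tilde S_1+k_0(u)\tilde S_2+r(x,u),\tag{5.5}$$

with $\|r\|_\infty=O_p(s\varepsilon^2+sK^{-p})$. We have $\sqrt N\varepsilon^2\to0$ because $p>1/2$, and $\sqrt nK^{-p}\to0$ because $vp>1/2$. Thus $\|r\|_\infty=o_p(n^{-1/2})$. In the case of bounded $N$, (5.5) holds with $k_0=0$ and $\|r\|_\infty=O_p(n^{-1/2})$, since $q$ is Lipschitz.

The normal equations for $\hat k$ state that $\sum_ik(U_i)\tilde E_iR_i\tilde S_2=0$ for all $k\in H_n$. They imply $\sum_i\tilde E_iR_i\tilde S_1'=n_1\hat I$. Since also $\tilde E_iR_i=0$, (5.5) gives

$$\sum_{i>m}E\{R_i(X_i)\mid\mathscr G\}=n_1\hat I(\beta-\tilde\beta)+\sum_{i>m}\tilde E_iR_ir .$$

By (2.2),

$$n_1\hat I(\hat\beta-\beta)=\sum_{i>m}\zeta_i+\sum_{i>m}\tilde E_iR_ir .$$

Multiply by $(n_1\hat I)^{-1/2}$. By the Cauchy–Schwarz inequality, the second term then has norm at most $\sqrt{n_1}\|r\|_\infty$. By (4.1) and conditional independence, the first has conditional second moment at most $C$. □

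**PROOF OF THEOREM 3.2.** We first show that $P_n\|\hat k-k^*\|^2=o_p(1)$, working with one coordinate at a time. Put

$$\omega_0(u)=E(S_2^2\mid U=u),\qquad \psi(u)=E(S_1S_2\mid U=u)/\omega_0(u).$$

Then $k^*$ is the $\omega_0$-weighted projection of $\psi$ on $H$ in $L_2(P)$. Likewise $\hat k$ is the $\tilde\omega_0$-weighted projection of $\tilde\psi$ on $H_n$ in $L_2(P_n)$. By Lemmas 5.1 and 5.2, the quantities $\tilde\omega_0,\tilde\psi,\tilde S_1,\tilde S_2$ converge uniformly in probability to their true values.

Write $k^*=e^\phi(a^*+L\sum h_j^*)$. Define $k_n\in H_n$ by replacing $(L,\phi)$ with $(\tilde L,\tilde\phi)$ and $a^*,h_j^*$ with their cell averages. Cell averages converge in $L_2$, so $\|k_n-k^*\|_2=o_p(1)$. By the conditional Markov inequality, also $P_n(k_n-k^*)^2=o_p(1)$.

By (4.2), every $F\in H_n$ satisfies $\|F\|_\infty^2\le CK\,PF^2$. So Lemma A.2 applies to $H_n$, conditionally on the first $m$ observations, and its exceptional probability tends to zero because $v<1$. Put $F=\hat k-k_n$ and $\Psi=\tilde\omega_0(\tilde\psi-k_n)$. The normal equations give

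$$P_n\tilde\omega_0F^2=(P_n-P)\Psi F+P\Psi F .$$

The first term is $O_p\{(K/n)^{1/2}\}\|F\|_2$ by Lemma A.2. For the second, $\Psi$ converges in $L_2$ to $\omega_0(\psi-k^*)$, which is orthogonal to $H$ under $P$. By (4.2), $F$ lies within $O_p(\varepsilon)\|F\|_2$ of $H$. So the second term is $o_p(1)\|F\|_2$. Finally, $\|F\|_2^2\le CP_nF^2$ with probability tending to one. Hence $P_nF^2=o_p(1)$, as required.

It follows that

$$n_1^{-1}\sum_{i>m}\sup_x\|R_i(x)-l^*(x,U_i)\|^2=o_p(1),$$

the supremum being over the support of $\Pi$. Together with the law of large numbers and the uniform convergence of the fitted density, this gives $\hat I\to_pI$. The conditional Chebyshev inequality gives $n_1^{-1/2}\sum_{i>m}\{\zeta_i-l^*(X_i,U_i)\}=o_p(1)$. Since $I$ is nonsingular and $m=o(n)$, the theorem follows from (5.4). □

### 5.3. The minimax rate for two arms

**PROOF OF THEOREM 3.3.** *Part (iii).* For binary $X$,

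$$R_i(x)=\hat F(U_i)\{x-\tilde\mu(U_i)\},\qquad \hat I=P_n\tilde\mu(1-\tilde\mu)\hat F^2,$$

where $\hat F\in F_1+H_n$ and $F_1=1-e^{\tilde\beta}\alpha\tilde B$.

Let $F_2$ be the residual of $e^{-\tilde\phi}F_1$ after Lebesgue projection on $e^{-\tilde\phi}H_n$. By (4.2), this projection is the sum of $J+1$ projections. Each is formed from cell averages of bounded functions, so $\|F_2\|_\infty\le C$.

The function $e^{-\tilde\phi}F_1$ differs from $e^{-\tilde\phi}$ by a function of $t$. Also $\varepsilon=o(\delta)$, because $\delta\ge(1+N)^{-1/6}$. Hence (4.3) and Lemma 5.2 give

$$\|F_2\|_2\ge c\operatorname{sd}(e^{-\tilde\phi})\ge c\delta$$

with probability tending to one.

Let $V$ be the span of $F_1$ and $H_n$. Every element of $e^{-\tilde\phi}V$ is the orthogonal sum of a multiple of $F_2$ and an element of $e^{-\tilde\phi}H_n$. Consequently

$$P\hat F^2\ge c\delta^2,\qquad \|F\|_\infty^2\le C(K+\delta^{-2})PF^2\quad(F\in V).$$

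As $\delta^{-2}\le(1+n)^{1/3}$, Lemma A.2 applies to $V$. With probability tending to one,

$$\hat I\ge c\delta^2,\qquad \frac{\max_{i>m}\hat F(U_i)^2}{n_1\hat I}\le\frac{C(K+\delta^{-2})}{n}\to0 .\tag{5.6}$$

Here $\zeta_i=\hat F(U_i)\{X_i-\mu(U_i)\}$. The conditional variance of $\sum\zeta_i$ is $n_1\hat I\{1+o_p(1)\}$, since $\|\tilde\mu-\mu\|_\infty=o_p(1)$. The second bound in (5.6) gives the conditional Lindeberg condition. Since $n_1/n\to1$, (5.4) proves (iii) along any sequence of laws in $\mathscr P_n$, and hence uniformly.

*Part (ii).* Take any sequence of laws in $\mathscr P_n$. By passing to subsequences, we may assume that $N$ is bounded or tends to infinity, and that $\delta-(1+N)^{-1/6}$ keeps one sign. Put $\bar r_n=n^{-1/2}(1+N)^{1/6}$. Lemmas 5.1 and 5.3 and the definition of $\check\beta$ give

$$|\check\beta-\beta|=O_p(1)\min\{\bar r_n,(n_1\hat I)^{-1/2}\}.$$

If $N$ is bounded or $\delta<(1+N)^{-1/6}$, then $\bar r_n=O(r_n)$. In the remaining case, (5.6) gives $(n_1\hat I)^{-1/2}=O_p(r_n)$.

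*Part (i).* We compare two laws. Both have $f=1$ and $e^{\phi(w)}=1+\kappa(w_1-1/2)$. For $\kappa\in[0,1]$ we have $\operatorname{sd}(\phi)\ge\kappa/(3\sqrt3)$, and $\phi$ has Lipschitz constant at most 2. So we can choose $\kappa\le3\sqrt3\,\delta$ with $\operatorname{sd}(\phi)=\delta$.

The first law has $\beta=b$ and $\Lambda(t)=\alpha t$. Put $y=c_0r_n$ with $c_0\le1/3$. Since $nb^2\ge1$, we have $r_n\le2^{1/6}b$ and hence $y\le b/2$. The second law has $\beta=b+y$ and cumulative hazard $\Lambda^\circ$ given by

$$(e^{b+y}-1)\Lambda^\circ(t)=(e^b-1)\alpha t+\min(st,y)\,1\{N\ge1\}.$$

Its derivative lies in $[\alpha/3,2\alpha]$, so both laws belong to $\mathscr P_n$.

The Kullback–Leibler divergence between two Bernoulli laws is at most one eighth of the squared difference of their logits. If $N<1$, this difference is $y$ by (1.2). The divergence between the two samples is then at most $Cc_0^2$.

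If $N\ge1$, the difference is $y-\min(st,y)e^{\phi(w)}$. Its absolute value is at most $y$ for $t<y/s$, and at most $y\kappa/2$ for larger $t$. The divergence between the two samples is then at most

$$Cn\big(y^3/s+y^2\delta^2\big)\le C(c_0^3+c_0^2).$$

For small $c_0$, Pinsker's inequality bounds the total variation distance by $1/2$. Under one of the two laws, any estimator therefore errs by at least $y/2$ with probability at least $1/4$. □

## 6. Concluding remarks

The missing risk sets are replaced by model structure, so the method depends on that structure more heavily than partial likelihood does. It requires the multiplicative form (1.1) and a known allocation law. It also requires censoring and reporting that do not depend on treatment. An omitted prognostic factor would in general change the form of (1.2); see Bifenzi and Jacqmin-Gadda (2026) for a review of the effect of such factors on hazard ratios.

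Theorems 3.1 and 3.2 exclude $\beta=0$, where the failures carry no information about $\Lambda$ or $\phi$. That hypothesis can be tested exactly, since under it the $X_i$ are a sample from $\Pi$. For two arms observed from randomization, Theorem 3.3 covers effects as small as $n^{-1/2}$. We have not studied data-driven choices of $M,p,\alpha$ and $b$, or the behavior of the estimator in small samples.

## APPENDIX

**Technical lemmas.** Here $Q_n$ is the empirical measure of $n$ independent observations from a law $Q$.

**LEMMA A.1.** *Let $\mathscr F$ be a class of functions bounded by $C$, whose entropy in the supremum norm at radius $z\le1$ is at most $Cz^{-1/p}$, with $p>1/2$. There is a constant $C_1$, depending only on $C$ and $p$, such that for any measurable set $\mathcal E$ and any $y\ge1$, with probability at least $1-e^{-y}$,*

$$\sup_{F\in\mathscr F}|(Q_n-Q)1_{\mathcal E}F|\le C_1\big[\{Q(\mathcal E)y/n\}^{1/2}+y/n\big].$$

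**PROOF.** The class $1_{\mathcal E}\mathscr F$ has envelope $C1_{\mathcal E}$. Its bracketing integral relative to this envelope is bounded, because $p>1/2$. By Theorem 2.14.2 of van der Vaart and Wellner (1996), the supremum has expectation $O[\{Q(\mathcal E)/n\}^{1/2}]$.

By the inequality of Bousquet (2002), with probability at least $1-e^{-y}$ the supremum is at most twice its expectation plus $(2\sigma^2y/n)^{1/2}+O(y/n)$. Here $\sigma^2\le C^2Q(\mathcal E)$ is the largest variance in the class. □

**LEMMA A.2.** *Let $V$ be a finite-dimensional space of functions with $\|F\|_\infty^2\le\kappa\,QF^2$ for all $F\in V$. With probability at least $1-\kappa e^{-n/(8\kappa)}$, we have $Q_nF^2\ge QF^2/2$ for all $F\in V$. Moreover, for any $\Psi\in L_2(Q)$,*

$$E\sup_{F\in V,\ QF^2\le1}|(Q_n-Q)\Psi F|^2\le\kappa\,Q\Psi^2/n .$$

**PROOF.** Let $\mathbf e$ be a vector of orthonormal basis functions of $V$. The hypothesis gives $\|\mathbf e\|^2\le\kappa$ everywhere, so $\dim V\le\kappa$. The matrices $\mathbf e\mathbf e'$ are positive semidefinite, have norm at most $\kappa$ and have the identity as their mean. The matrix Chernoff inequality [Tropp (2012), Theorem 1.1] shows that their average has an eigenvalue below $1/2$ with probability at most $(\dim V)e^{-n/(8\kappa)}$.

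The supremum in the second claim equals $\|(Q_n-Q)\Psi\mathbf e\|^2$, whose mean is at most $Q(\Psi^2\|\mathbf e\|^2)/n$. □
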